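# Backpressure on Beliefs: Instability and Delay Lower Bounds for Expert Systems with Uncertain Task Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shah, Gulikers, Massoulié and Vojnović showed that a platform which learns task types from failed attempts can be stabilized, at any load below capacity, by backpressure on posterior beliefs. Their policies first reduce the infinitely many beliefs to finitely many queues, by a truncation or a partition that may depend on the load. We show that this step can neither be dropped nor be done once for all loads.

When success probabilities lie in $[\alpha,1-\alpha]$, every non-idling policy supports a fraction $\alpha$ of capacity. We construct systems with two experts and two priors in which untruncated backpressure is transient at a fraction $(2+o(1))\alpha$ under every tie-breaking rule, and at $(1+o(1))\alpha$ under greedy tie-breaking, as $\alpha\to0$. The backlog diverges, although sublinearly. Using infinitely many priors, we then give a system in which no truncation is throughput optimal, and another in which no finite partition is. With infinitely many priors, even the best truncation for load $1-\epsilon$ can have a mean backlog exceeding any prescribed function of $1/\epsilon$, while the greedy policy has at most $2/\epsilon$.

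## 1 Introduction

On a question-answering or labour platform, a failed attempt at a task carries information: it changes the platform's belief about what kind of task it is. Shah et al. [8] model such a platform as a queueing network with one queue for each belief. They determine its capacity, show that greedy matching can fall short of it, and attain it with backpressure.

In a finite network, backpressure is stable at all loads below capacity without being told the arrival rates [10]. The network of beliefs is usually infinite, so [8] modifies the policy in two ways. The first keeps a finite set $\mathcal Y$ of beliefs and pools the others. The second merges beliefs according to a finite partition. As its authors point out, a successful choice of set or partition may depend on the arrival rate. Three questions follow.

- Does backpressure work with no modification?
- If not, does a single truncation or partition work at every feasible load?
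- If the truncation is tuned to the load, what delay can be guaranteed?

We answer them as follows, in systems that satisfy all the assumptions of [8].

- **Untruncated backpressure can be asymptotically as bad as any non-idling policy** (Theorem 1, Corollary 1). This holds under greedy tie-breaking, and within a factor of two under every rule. In one instance the capacity is $0.98$ and each task's type is known on arrival with confidence above $99.7\%$. The backlog nevertheless tends to infinity at every arrival rate $\lambda\ge0.025$.
- **Dependence on the load is unavoidable for both modifications** (Theorem 2). For each of them, there is a two-expert system with infinitely many priors in which every choice of the parameter fails below capacity.
- **Tuning the truncation gives no delay bound in terms of the load and the skills** (Theorem 3, Corollary 2). Under an explicit condition on the skills, we bound the backlog from below by a covering number of the distribution of priors. This number can grow arbitrarily fast.

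Section 2 recalls the model. Section 3 treats untruncated backpressure, and Section 4 the two modifications. Section 5 discusses related work and Section 6 concludes. All proofs are in Section 7.

## 2 Problem Setting

### 2.1 Tasks and Experts

We use the model of [8]. There are finite sets $C$ of types and $S$ of experts. Expert $s$ completes attempts at exponential rate $\mu_s$, and $\mu=\sum_s\mu_s$. An attempt by $s$ resolves a task of type $c$ with probability $p_{s,c}$. **Throughout, $p_{s,c}\in[\alpha,1-\alpha]$ for some $\alpha>0$.**

The *mixed type* of a task is the current distribution $z$ of its type. An attempt by $s$ fails with probability $\psi_s(z)$, and the mixed type then becomes $\phi_s(z)$, where
$$\psi_s(z)=\sum_c z_c(1-p_{s,c}),\qquad \phi_s(z)_c=\frac{z_c(1-p_{s,c})}{\psi_s(z)}.$$
Tasks arrive as a Poisson process of rate $\lambda$, with independent priors drawn from a discrete distribution $\pi$. Let $\mathcal Z$ be the closure of the support of $\pi$ under the maps $\phi_s$. We write $N_z$ for the number of tasks of mixed type $z$, and $|N|=\sum_zN_z$ for the *backlog*. Service is preemptive, and several experts may work on one task.

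A *flow* is a summable family $\nu_{s,z}\ge0$ with
$$\lambda\pi_z+\sum_{s}\sum_{z':\,\phi_s(z')=z}\nu_{s,z'}\psi_s(z')=\sum_s\nu_{s,z}\qquad(z\in\mathcal Z).\tag{1}$$
It is *feasible* if $\sum_z\nu_{s,z}\le\mu_s$ for every $s$. The *capacity* $\lambda^*$ is the supremum of the rates that admit a feasible flow, and the *load* is $\lambda/\lambda^*$.

### 2.2 Policies

**Backpressure($\mathcal Y$).** Fix $\mathcal Y\subseteq\mathcal Z$. Once a task has a mixed type outside $\mathcal Y$, it stays in a *pool* until it is resolved. Let $X$ be the size of the pool, and $\tilde N_z$ the number of other tasks of mixed type $z\in\mathcal Y$. Set
$$w_{s,z}=\tilde N_z-\psi_s(z)\tilde N_{\phi_s(z)},\qquad \ell_s=\max_{z\in\mathcal Y:\,\tilde N_z>0}w_{s,z},\qquad R=\min_c\sum_s\mu_sp_{s,c}.$$
Here $\tilde N_{\phi_s(z)}$ is read as $X$ if $\phi_s(z)\notin\mathcal Y$, and an empty maximum is $-\infty$. If $\sum_s\mu_s\ell_s\ge RX$, each expert $s$ serves a queue attaining $\ell_s$ (*backpressure mode*). Otherwise each serves a uniformly random task in the pool (*random mode*). *Untruncated backpressure* is the case $\mathcal Y=\mathcal Z$, where the pool is always empty.

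**Backpressure($\mathcal P$).** Fix a finite partition $\mathcal P$ of the mixed types, and let $N[z]$ count the tasks in the cell of $z$. Expert $s$ maximizes $N[z]-\psi_s(z)N[\phi_s(z)]$ over the mixed types present. In [8] this policy is indexed by the diameter of the cells.

**Greedy.** Each expert serves a task on which its success probability is highest.

Ties are broken by any fixed, possibly randomized, function of the current state. *Greedy tie-breaking* prefers the highest success probability.

A policy is *stable* if its Markov chain has a stationary distribution. It is *throughput optimal* if it is stable for all $\lambda<\lambda^*$. Theorems 1–3 of [8] state that no policy is stable above $\lambda^*$, and that for each $\lambda<\lambda^*$ some finite $\mathcal Y$ and some finite $\mathcal P$ give stability.

All these policies are *non-idling*: every expert works whenever a task is present. We regard events as occurring at the constant rate $\lambda+\mu$, with null completions in the empty state. Then
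$$\mathbb P(\text{the next $n$ events empty a state with $n$ tasks})\ge\theta^n,\qquad \theta=\frac{\alpha\mu}{\lambda+\mu}.\tag{2}$$
We use three standard consequences.

- Stability is equivalent to positive recurrence of the empty state.
- A bound on the time averages of $\mathbb E|N(t)|$, starting from empty, implies stability and bounds the stationary mean.
- If the empty state is transient, then $|N(t)|\to\infty$ almost surely.

## 3 Specialist Systems: Instability without Truncation

Our main example has two specialists. Each task is tagged with a specialty, but may turn out to be a routine task that both experts handle equally well.

**Definition 1 (Specialist$(\alpha,\delta,p)$ system).** Let $0<\alpha<\delta<p\le1-\alpha$. There are two unit-rate experts $i\in\{1,2\}$ and three types $c_0,c_1,c_2$, with
$$p_{i,c_i}=p_{i,c_0}=p,\qquad p_{i,c_{3-i}}=\alpha .$$
For $d\ge0$, the mixed type $z(i,d)$ puts mass $\eta_d$ on $c_0$ and the rest on $c_i$, where
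$$\frac{\eta_d}{1-\eta_d}=\frac{\delta-\alpha}{p-\delta}\left(\frac{1-p}{1-\alpha}\right)^{d}.$$
We call $z(i,d)$ *site $d$ of line $i$*. The distribution $\pi$ gives mass $1/2$ to each line, and mass $\pi_0>0$ to site $0$ of each line. If $\pi_0=1/2$, there are only two priors.

Call expert $i$ the *owner* of line $i$, and the other expert its *outsider*. The owner succeeds with probability $p$, and a failure leaves the task at its site. At site $d$ the outsider succeeds with probability
$$\delta_d=\alpha+(p-\alpha)\eta_d,\qquad \delta=\delta_0>\delta_1>\dots>\alpha,$$
and a failure moves the task to site $d+1$. No attempt succeeds with probability above $p$, and the owners achieve $p$. Hence $\lambda^*=2p$.

**Theorem 1.** *Consider a Specialist$(\alpha,\delta,p)$ system with $\delta<1/4$ and*
$$\lambda\pi_0\ge\frac{\delta}{1-2\sqrt\delta}.\tag{3}$$
*Under untruncated backpressure, $|N(t)|\to\infty$ almost surely in each of the following cases:*

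*(a) $p<1/2$, with any tie-breaking rule;*

*(b) $p\le1-\alpha$, with greedy tie-breaking.*

The instance in the introduction is $(\alpha,\delta,p)=(0.009,\,0.01,\,0.49)$ with two priors.

To see the cause, consider the last task on a line, alone at its site. It has weight $p$ for the owner. It has weight $1$ for the outsider, because a failure would move it to an empty queue. Each expert is therefore drawn to the other's line, and returns to its own only to shorten a queue that holds several tasks. Meanwhile the failures spread tasks over more and more sites.

The proof must show that the outsiders' occasional successes do not clear these sites. It rests on the function
$$\Psi(A)=\sum_{d\ge0,\ d\notin A}\sigma^d\,q^{|A\cap(d,\infty)|}\tag{4}$$
of a finite set $A$ of sites, for suitable $q<\sigma<1$. In case (b), $\Psi$ of the occupied set is a supermartingale. Case (a) needs a version with two layers.

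The threshold in Theorem 1 is close to the lowest possible. For a given way of breaking ties, let $\rho(\alpha)$ be the largest number such that untruncated backpressure is stable at all loads below $\rho(\alpha)$, in every system with success probabilities in $[\alpha,1-\alpha]$.

**Corollary 1.** *Let $\alpha<1/4$. Every non-idling policy is stable at loads below $\alpha/(1-\alpha)$. For every way of breaking ties,*
$$\frac{\alpha}{1-\alpha}\le\rho(\alpha)\le\frac{2\alpha}{1-2\sqrt\alpha}.$$
*Under greedy tie-breaking, $\rho(\alpha)\le\frac{\alpha}{(1-\alpha)(1-2\sqrt\alpha)}$, so $\rho(\alpha)\sim\alpha$ as $\alpha\to0$.*

The next result determines how fast the backlog can diverge. Below capacity its growth is always sublinear, so long-run departure rates do not reveal the instability. No better general bound holds.

**Proposition 1.** *Start untruncated backpressure from the empty state.*

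*(a) In every system with $\lambda<\lambda^*$, $\mathbb E|N(t)|=o(t)$.*

*(b) Fix parameters as in Theorem 1(a), with $\pi_0<1/2$, and a positive function $g(t)=o(t)$. The remaining mass of $\pi$ can be placed so that $\mathbb E|N(t)|/g(t)\to\infty$.*

The instability also affects large finite truncations, even at a fixed light load.

**Proposition 2.** *Fix parameters as in Theorem 1(a), with two priors. There is $c>0$ such that the following holds for all large $D$. If $\mathcal Y$ contains sites $0,\dots,D$ of both lines and Backpressure($\mathcal Y$) is stable, then its stationary mean backlog is at least $cD$.*

## 4 The Cost of Finitely Many Queues

### 4.1 No Choice Works at All Loads

**Theorem 2.** *There are two-expert systems, each with a fixed $\pi$ of infinite support, with the following properties under every tie-breaking rule.*

*(a) In the first, which has three types, Backpressure($\mathcal Y$) is not throughput optimal for any finite or infinite $\mathcal Y\subseteq\mathcal Z$.*

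*(b) In the second, which has two types, Backpressure($\mathcal P$) is not throughput optimal for any finite partition $\mathcal P$.*

In (a), omitting even one mixed type wastes capacity in the pool, while omitting none leads to Theorem 1. In (b), the cells may have any shape. A pigeonhole argument finds priors that the partition confuses, and their arrivals divert an expert for a positive fraction of time.

### 4.2 Delay under the Best Truncation

We measure wasted effort with the dual of the flow problem. A *price system* consists of numbers $y_s\ge0$ with $\sum_s\mu_sy_s=1$, and a bounded function $V$ on $\mathcal Z$, such that
$$\Delta_s(z):=y_s+\psi_s(z)V(\phi_s(z))-V(z)\ge0,\qquad \lambda^*\sum_z\pi_zV(z)=1.$$
One always exists (Lemma 3). Fix one, and put
$$\Delta(z)=\sum_s\mu_s\Delta_s(z),\qquad K(x)=\min\Big\{|A|:\ A\subseteq\mathcal Z,\ \sum_{z\notin A}\pi_z\Delta(z)\le x\Big\}.$$
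Thus $\Delta(z)$ is the rate of waste when all experts work on $z$. The covering number $K(x)$ counts the priors needed to account for all but $x$ of the weighted arrival mass.

**Theorem 3.** *For every system and price system there is a constant $\kappa$ with the following property. Suppose that either $\mathcal Y=\mathcal Z$, or $\mathcal Y$ is arbitrary and*
$$(1-\alpha)(\mu-\mu_s)<R\quad\text{for all }s.\tag{5}$$
*If Backpressure($\mathcal Y$), with any tie-breaking rule, is stable at load $1-\epsilon$, where $0<\epsilon\le1/2$, then in stationarity*
$$\mathbb E|N|\ge\tfrac12K(\kappa\epsilon).$$

For two equally fast experts, (5) says that $p_{1,c}+p_{2,c}>1-\alpha$ for every $c$. The proof shows that a queue can be emptied only when all queues are short. In such states a bounded burst of arrivals causes waste, so these states must be rare near capacity. Nearly every arrival must then find its queue occupied.

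**Corollary 2.** *Let $F$ be any nondecreasing function. There is a Specialist$(\frac14,\frac12,\frac34)$ system such that, at load $1-\epsilon$ for all small $\epsilon>0$:*

*(a) every stable Backpressure($\mathcal Y$) policy has $\mathbb E|N|\ge\frac12K(\kappa\epsilon)\ge F(1/\epsilon)$;*

*(b) some finite $\mathcal Y$ gives stability and $\mathbb E|N|\le8(K(\epsilon/24)+1)/\epsilon$;*

*(c) Greedy is stable and has $\mathbb E|N|\le2/\epsilon$.*

So in this system $K$ determines the backlog of the best truncation, up to constants in its argument and a factor $O(1/\epsilon)$. By Little's law, the same comparison holds for sojourn times.

## 5 Related Work

The model, the flow equations and both modified policies are due to Shah et al. [8]. Backpressure and its analysis by a quadratic Lyapunov function, which we use for our upper bounds, are due to Tassiulas and Ephremides [10]. Pricing servers through a dual linear program is standard; see Harrison and López [4].

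The closest negative results concern *flow-level dynamics*. Van de Ven, Borst and Shneer [11] showed that MaxWeight can be unstable when each arriving flow brings a queue of its own. Van de Ven, Borst and Ying [12] gave spatial examples, and studied aggregation into regions and its effect on capacity. The idea that many short queues can hide congestion comes from these works. In our setting the set of queues is fixed, and in the two-prior example only two queues receive arrivals. The policy itself spreads the tasks, and it keeps up with the arrival rate (Proposition 1). A comparison of long-run rates therefore cannot prove Theorem 1.

*Backpressure on long routes* is known to build large backlogs [3]. Stolyar [9] related backpressure on an infinite tandem to the exclusion process [5] and found a critical load of $1/4$. We also view a line of queues as a particle system. His tandem has one server per queue, and customers never leave it. Our systems have two servers, and a task needs at most $1/\alpha$ attempts on average under any policy.

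The mutual distraction of our experts resembles the *multiclass instabilities* of Lu and Kumar [6] and Rybko and Stolyar [7]. MaxWeight also fails in finite multihop networks when queue differences are not used [2], and when decisions affect future service availability [1]. Our policy uses the correct queue differences, and its experts are always available.

## 6 Conclusion

Reducing to finitely many queues is essential to the backpressure theorems of [8]. Without it, the worst-case stable load is of the same order as for an arbitrary non-idling policy. With it, the parameter must in general depend on the load, and the best truncation can have a much larger delay than Greedy.

These results concern the policies of [8], and do not rule out other policies that ignore the arrival rates. Two questions remain open. One is whether a good tie-breaking rule can gain the factor of two left by Corollary 1. The other is whether transience survives perturbation of the equality $p_{i,c_i}=p_{i,c_0}$, which the proof of Theorem 1 uses.

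## 7 Proofs

### 7.1 Proof of Theorem 1

Put $a=\lambda\pi_0$, $h=\sqrt\delta<1/2$, and
$$q=1-h,\qquad r=1-\frac h{1-\delta},\qquad \sigma=q+\frac\delta{1-\delta}.$$
Then $0<r<q<\sigma<1$, and
$$\delta+(1-\delta)r=q,\qquad 1-\sigma=hr,\qquad \frac{\delta}{qr}\le\frac{\delta}{(1-\delta)r^2}\le a.\tag{6}$$
The last inequality follows from (3), since $(1-\delta)r^2=1-2h+h^4/(1-h^2)$.

Define $\Psi$ by (4). The *head* of a nonempty finite set $A$ is the smallest $x\in A$ with $x+1\notin A$.

**Lemma 1.** *Let $A$ be finite. For $x\in A$, let $\Psi_<$ and $\Psi_>$ be the parts of (4) with $d<x$ and $d>x$, and let $T=\sigma^xq^{|A\cap(x,\infty)|}$.*

1. *$\Psi(A\setminus\{x\})=\Psi_</q+T+\Psi_>$, so $\Psi$ decreases when its argument grows. If $0\notin A$, adding $0$ lowers $\Psi$ by $q^{|A|}$.*
2. *If $x+1\notin A$, replacing $x$ by $x+1$ lowers $\Psi$ by $(\sigma-q)T$.*
3. *$\Psi(A)\ge q^{|A|}/(1-\sigma)$ and $\Psi_>\ge\sigma T/(1-\sigma)$.*
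4. *If $x$ is the head of $A$, then*
$$\delta_x\big(\Psi(A\setminus\{x\})-\Psi(A)\big)-(1-\delta_x)(\sigma-q)T\le a\,q^{|A|}\,\mathbf 1\{0\notin A\}.$$

*Proof.* Part 1 is read off from (4). In part 2, the term $\sigma T$ of site $x+1$ is replaced by the term $qT$ of site $x$, and nothing else changes.

For part 3, number the sites outside $A$ as $j=0,1,\dots$ from the left. If the $j$th has $u$ elements of $A$ to its left, it contributes $\sigma^{j+u}q^{|A|-u}\ge\sigma^jq^{|A|}$. Summing over $j$ gives the first bound. The same argument to the right of $x$ gives the second.

For part 4, note that $(1-\delta_x)(\sigma-q)\ge\delta\ge\delta_x$. By part 1, the left side is therefore at most $\delta(h/q)\Psi_<$. If $0\in A$, then $\Psi_<=0$. Otherwise every site contributing to $\Psi_<$ lies to the left of all of $A$, so $\Psi_<\le q^{|A|}/(hr)$. Now apply (6). ∎

**Case (a).** Fix a line, and let $n_d$ be the number of tasks at its site $d$. The owner's weight there is $pn_d$, and the outsider's is
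$$v_d=n_d-(1-\delta_d)n_{d+1}.$$
The last occupied site has $v_d\ge1$. Hence, *while both lines are nonempty, each expert serves a site at which its weight is at least $1$.*

Define
$$O=\{d:n_d\ge1\},\quad A=\{d:n_d\ge2,\ n_{d+1}\ge1\},\quad B=\{d:n_d\ge2,\ n_{d+1}=0\},$$
$$\Phi=r^{|O|}q^{|B|}\Psi(A).$$
The function $\Phi$ depends only on the numbers $\min(n_d,2)$. It equals $1/(1-\sigma)$ on an empty line.

**Lemma 2.** *In case (a), $\Phi$ has nonpositive drift in every state where both lines are nonempty.*

*Proof.* We first check that adding a task never increases $\Phi$. If a site goes from one task to two, it joins $A$ or $B$, and $\Phi$ decreases. If an empty site $d$ receives a task, then $|O|$ grows by one, and $d-1$ may pass from $B$ to $A$. Thus
$$\text{adding a task at an empty site multiplies $\Phi$ by at most } r/q<1.\tag{7}$$

Suppose that $n_0\le1$. An arrival at site $0$ then multiplies $\Phi$ by $r$, or multiplies it by $q$, or adds $0$ to $A$. By parts 1 and 3 of Lemma 1, each of these lowers $\Phi$ by at least $r^{|O|}q^{|A|+|B|}$. Arrivals at site $0$ therefore contribute at most
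$$-a\,r^{|O|}q^{|A|+|B|}\,\mathbf 1\{n_0\le1\}\tag{8}$$
to the drift.

An attempt at a site with at least three tasks cannot increase $\Phi$. This covers all attempts by the owner, because $pn_d\ge1$ forces $n_d\ge3$.

It remains to consider the outsider serving a site $x$ with $n_x\le2$. If $n_{x+1}\ge n_x$, then $v_x\le2\delta<1$, which is impossible. Three cases are left.

*Case $(n_x,n_{x+1})=(2,0)$.* A success multiplies $\Phi$ by $1/q$, and a failure multiplies it by $r/q$. The expected factor is $(\delta_x+(1-\delta_x)r)/q$, which is at most $1$ by (6).

*Case $(n_x,n_{x+1})=(1,0)$.* Here $v_x=1$. No site holds two or more tasks, since the last such site would have weight above $1$. So $A=B=\emptyset$ and $\Phi=r^{|O|}/(hr)$. A failure leaves $\Phi$ unchanged, and a success divides it by $r$. The contribution to the drift is at most
$$\delta\,\frac{1-r}{r}\cdot\frac{r^{|O|}}{hr}=\frac{\delta}{(1-\delta)r^2}\,r^{|O|}\le a\,r^{|O|}.$$
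This is offset by (8).

*Case $(n_x,n_{x+1})=(2,1)$.* Here $v_x=1+\delta_x<2$. Sites of $B$ have weight at least $2$, so $B=\emptyset$ and $A=\{d:n_d\ge2\}$. Any $d\in A$ with $d+1\notin A$ has $v_d\ge1+\delta_d$. Since $\delta_d$ is strictly decreasing, $x$ is the head of $A$.

The attempt leaves $O$ unchanged. A success removes $x$ from $A$. We claim that a failure lowers $\Phi/r^{|O|}$ by at least $(\sigma-q)T$. If $n_{x+2}\ge1$, this is Lemma 1(2). If $n_{x+2}=0$, then $x$ leaves $A$ and $x+1$ joins $B$. By parts 1 and 3 of Lemma 1, the new value is
$$q\Psi(A\setminus\{x\})=\Psi(A)+qT-(1-q)\Psi_>\le\Psi(A)-(\sigma-q)T.$$
This proves the claim. By Lemma 1(4), the attempt contributes at most $a\,r^{|O|}q^{|A|}\mathbf 1\{n_0\le1\}$ to the drift. This is again offset by (8). ∎

Choose $k$ with $\sigma^k\le1/3$. Let $N^\circ$ be the state with exactly one task at each of the sites $0,\dots,k-1$ of both lines. Start from $N^\circ$, and let $\tau$ be the first time that a line is empty.

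For each line, $\Phi$ stopped at $\tau$ is a bounded nonnegative supermartingale. It starts at $r^k/(1-\sigma)$, and ends at $1/(1-\sigma)$ if that line empties first. The latter event thus has probability at most $1/3$. Taking both lines into account,
$$\mathbb P_{N^\circ}(\tau=\infty)\ge1/3.\tag{9}$$

Next we show that $N^\circ$ can be reached from the empty state. Suppose that every site holds at most one task, and that one line occupies exactly the sites $0,\dots,j-1$. Let a task arrive at its site $0$. As long as this line has a site with two tasks, that site is the outsider's only one of weight above $1$. After $j$ consecutive failures by the outsider, the line occupies exactly $0,\dots,j$. Repeating this builds $N^\circ$, with a positive probability that does not depend on tie-breaking.

Together with (9), this shows that the chain leaves the empty state forever with probability at least some $\beta>0$, uniformly over tie-breaking rules. By (2), $|N(t)|\to\infty$ almost surely.

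**Case (b).** Use $\Psi(O)$ in place of $\Phi$. Arrivals, and attempts at sites with at least two tasks, can only enlarge $O$. While both lines are nonempty, this covers all attempts by the owner, since $p<1$.

If the outsider serves a site $x$ with $n_x=1$, then $n_{x+1}=0$ and $v_x=1$. The head of $O$ has weight at least $1$, so greedy tie-breaking forces $x$ to be the head. By parts 2 and 4 of Lemma 1, the attempt contributes at most $aq^{|O|}\mathbf 1\{0\notin O\}$ to the drift. By part 1, arrivals at site $0$ offset this.

At $N^\circ$ we have $\Psi(O)=\sigma^k/(1-\sigma)$. So (9) holds again, and the rest of the argument is unchanged. ∎

### 7.2 Proof of Corollary 1

Under a non-idling policy, tasks leave a nonempty system at rate at least $\alpha\mu$. Comparison with an M/M/1 queue gives stability for $\lambda<\alpha\mu$. Summing (1) over $z$ gives $\lambda^*\le(1-\alpha)\mu$. This proves the lower bound.

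With two priors, (3) holds at every load of at least $\delta/\big(p(1-2\sqrt\delta)\big)$. Let $\delta\downarrow\alpha$. Take $p\uparrow1/2$ in case (a) of Theorem 1, and $p=1-\alpha$ in case (b). ∎

### 7.3 Proof of Proposition 1

(a) Set $\ell_s=0$ in the empty state. Then $\ell_s\ge0$ always, because a longest queue has nonnegative weight. The drift of $L=\sum_zN_z^2$ is at most
$$\lambda+2\mu+2\lambda\sum_z\pi_zN_z-2\sum_s\mu_s\ell_s.$$
Take a feasible flow $\nu$. Empty queues have nonpositive weights, so (1) gives
$$\lambda\sum_z\pi_zN_z=\sum_{s,z}\nu_{s,z}w_{s,z}\le\sum_s\mu_s\ell_s.$$
Hence $\mathbb EL(t)\le(\lambda+2\mu)t$. Any fixed finite set of queues therefore holds $O(\sqrt t)$ tasks in expectation.

Apply this to the mixed types reachable by fewer than $d$ failures from a finite set $E$ of priors. Every other task either has a prior outside $E$ or has failed $d$ times. Thus
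$$\limsup_{t\to\infty}\mathbb E|N(t)|/t\le\lambda\big(1-\pi(E)+(1-\alpha)^d\big).$$
The right side can be made arbitrarily small.

(b) Put masses $b_j>0$ at the sites $2^j$, $j\ge1$, of each line. With positive probability the state at time $1$ is $N^\circ$. Since $g$ is arbitrary, it suffices to treat the chain started at $N^\circ$.

Let $G(t)$ count external arrivals to empty sites $d\ge1$ of line 1. In Lemma 2, only arrivals at site $0$ were used to offset positive terms. So by (7), the process $\Phi\cdot(q/r)^{G(t)}$ for line 1, stopped at $\tau$, is a nonnegative supermartingale. By the maximal inequality, it exceeds six times its initial value with probability at most $1/6$. Also $\Phi\ge r^{|N|}$ by Lemma 1(3). Combining these facts with (9), there are constants $c,c'>0$ such that, with probability at least $1/6$,
$$|N(t)|\ge cG(t)-c'\quad\text{for all }t.$$

Let $U(t)$ count the sites $2^j$ of line 1 that receive an external arrival by time $t$. With probability tending to one, the outsider makes at most $2t$ attempts by then. On this event, whenever $2^{j-1}>2t+k$, a first arrival at site $2^j$ by time $t$ finds it empty. So $G(t)\ge U(t)-O(\log t)$.

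The variable $U(t)$ is a sum of independent indicators, with mean
$$m(t)=\sum_j(1-e^{-\lambda b_jt})\ge\frac{\lambda t}{2}\sum_{j:\,\lambda b_jt\le1}b_j.$$
The last sum can be made to tend to zero as slowly as desired: divide the available mass into a geometric sequence of portions, and spread each over sufficiently many sites. Choose the masses so that $m(t)/(g(t)+\log t)\to\infty$. By Chebyshev's inequality, $U(t)\ge m(t)/2$ with probability tending to one. Hence $\mathbb E|N(t)|=\Omega(m(t))$. ∎

### 7.4 Proof of Proposition 2

Start from the empty state. Until a task reaches site $D+1$, the policy agrees with untruncated backpressure under some tie-breaking rule. Each task reaches that site with probability at most $(1-\alpha)^{D+1}$.

Take $\beta$ from Section 7.1, and let $m=\lfloor\frac\beta2(1-\alpha)^{-D-1}\rfloor$. With probability at least $\beta/2$, the truncated chain does not return to the empty state within $m$ events. By Kac's formula for mean return times, its stationary distribution satisfies
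$$\mathbb P(|N|=0)\le\frac{2}{\beta m}=O\big((1-\alpha)^D\big).$$
Stationarity and (2) give $\mathbb P(|N|=n)\le\theta^{-n}\,\mathbb P(|N|=0)$. So $\mathbb P(|N|\le2cD)\le1/2$ for a small enough $c>0$ and all large $D$. ∎

### 7.5 Prices and Waste

Write $\bar V=\sum_z\pi_zV(z)$. For any $y$, any bounded $V$ and any flow, multiplying (1) by $V(z)$ and summing gives
$$\lambda\bar V=\sum_{s,z}\nu_{s,z}\big(y_s-\Delta_s(z)\big).\tag{10}$$

**Lemma 3.** *Every system has a price system. Suppose a policy is stable at load $1-\epsilon$. Let $\nu_{s,z}$ be $\mu_s$ times the stationary probability that $s$ works on mixed type $z$. Then, for any price system,*
$$\sum_sy_s\Big(\mu_s-\sum_z\nu_{s,z}\Big)+\sum_{s,z}\nu_{s,z}\Delta_s(z)=\epsilon.\tag{11}$$
*If the policy is Backpressure($\mathcal Y$), then also*
$$\sum_{z\notin\mathcal Y}\pi_z\Delta(z)\le\mu\epsilon/\lambda.\tag{12}$$

*Proof.* The vectors $(\sum_z\nu_{s,z})_s$ of flows with $\lambda=1$ form a convex set $\mathcal U$. It is disjoint from $\{u:u_s<\mu_s/\lambda^*\text{ for all }s\}$. Separation gives $y\ge0$ with $\sum_s\mu_sy_s=1$ and $y\cdot u\ge1/\lambda^*$ on $\mathcal U$.

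Since $\psi_s\le1-\alpha$, the contraction principle gives a bounded solution of
$$V(z)=\min_s\{y_s+\psi_s(z)V(\phi_s(z))\}.$$
Then $\Delta_s\ge0$. Sending each mixed type to a minimizing expert defines a flow with $\lambda=1$, and (10) for this flow gives $\bar V\ge1/\lambda^*$. Applying (10) to feasible flows gives $\lambda^*\bar V\le1$. So $(y,V)$ is a price system.

In stationarity, each $N_z$ jumps up and down at equal rates. Thus $\nu$ is a flow, and (10) gives (11).

A mixed type $z\notin\mathcal Y$ is served only in random mode, where all experts choose with the same distribution. So $\nu_{s,z}=\mu_s\chi_z$ for some $\chi_z$, and (1) gives $\mu\chi_z\ge\lambda\pi_z$. Now (12) follows from (11). ∎

In a Specialist system we use $y_s=1/2$ and $V\equiv1/(2p)$. This gives
$$\Delta(z(i,d))=\frac{p-\delta_d}{2p}\ge\frac{p-\delta}{2p}>0.\tag{13}$$

### 7.6 Proof of Theorem 2

(a) Take the Specialist$(0.009,\,0.01,\,0.49)$ system with $\pi_0=1/4$ and positive mass at every site. If $\mathcal Y=\mathcal Z$, Theorem 1(a) gives instability for $\lambda\ge0.05$, whereas $\lambda^*=0.98$. Otherwise the left side of (12) is a positive constant by (13), so (12) fails for all small $\epsilon$.

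(b) Take two unit-rate experts and two types. Expert 1 has success probabilities $(\frac45,\frac35)$, and expert 2 has $(\frac35,\frac15)$. Identify a mixed type with the probability $x$ of the second type. Then
$$\psi_1(x)=\frac{1+x}5,\qquad\psi_2(x)=\frac{2(1+x)}5,\qquad\phi_1(x)=\phi_2(x)=\frac{2x}{1+x}.$$
Let $x_i=1/(1+2^i)$ for $i\in\mathbb Z$. A failure sends $x_i$ to $x_{i-1}$, and fixes $0$. Let $\pi$ give mass $2/3$ to $x=0$, and spread the rest over the $x_i$ with $i\ge0$, each receiving positive mass.

Set $y=(\frac47,\frac37)$ and $V(x)=\frac57(1-x)+\frac{20}{21}x$. Direct computation gives
$$\Delta_1(x)=0,\qquad\Delta_2(x)=5x/21.$$
At $\lambda=1/\bar V>1$, tasks of mixed type $0$ arrive at a rate above $3/5$. So expert 2 can be fully occupied with them, while expert 1 handles everything else. By (10), expert 1 then makes attempts at rate exactly $1$, and no larger $\lambda$ is feasible. Hence $(y,V)$ is a price system.

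Fix $\mathcal P$, and suppose the policy is stable at load $1-\epsilon$. Let $\xi$ be the stationary probability that expert 2 is not working on mixed type $0$. We derive incompatible bounds on $\xi$ as $\epsilon\to0$.

*Upper bound.* Fix $J\ge0$. Summing (1) over the $x_i$ with $i>J$, and using $\psi_s\le4/5$, shows that their total flow is at most $5\lambda\sum_{i>J}\pi_{x_i}$. Equation (11) bounds the idle time of expert 2 and its work on the remaining $x_i$. Together,
$$\xi\le\frac{7\epsilon}{3}+\frac{21\epsilon}{5x_J}+5\lambda\sum_{i>J}\pi_{x_i}.$$
Since $J$ is arbitrary, $\xi\to0$ as $\epsilon\to0$.

*Lower bound.* Colour each $i\ge0$ by the ordered pair of cells containing $x_i$ and $x_{i-1}$. Call a colour *recurrent* if it is used infinitely often. The second cell of a recurrent colour contains $x_i$ for infinitely many $i\ge0$, so it is the first cell of some recurrent colour.

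Fix $j\ge0$ with a recurrent colour, and let $u=x_j/10\le1/20$. Choose a finite set $I$ containing one index $i$ of each recurrent colour, with $x_i\le u$.

**Claim.** *In any state where expert 1 can choose $x_j$, there is $i\in I$ such that, after one arrival of prior $x_i$, expert 2 cannot choose mixed type $0$.*

The claim is trivial if no task of mixed type $0$ is present. Otherwise let $b=N[0]\ge1$, and suppose the claim fails.

An arrival of $x_i$ raises expert 2's weight for $x_i$ by at least $\frac35-\frac25u$. It raises that expert's weight for $0$, initially $\frac35b$, by at most $\frac35$. Since $0$ remains a maximizer, the original state satisfies
$$5N[x_i]\le2(1+u)N[x_{i-1}]+(3+2u)b\qquad(i\in I).\tag{14}$$
Let $M=\max_{i\in I}N[x_i]$. By the property of recurrent colours, $N[x_{i-1}]\le M$ for every $i\in I$. So (14) gives
$$M\le\frac{3+2u}{3-2u}\,b\le(1+2u)b.$$
Expert 1 weakly prefers $x_j$ to $0$, which means
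$$5N[x_j]\ge(1+10u)N[x_{j-1}]+4b.$$
Combine this with (14) for the index that has the colour of $j$. We obtain
$$(1-2u)b\le(1-8u)N[x_{j-1}]\le(1-8u)(1+2u)b<(1-6u)b.$$
This contradiction proves the claim.

By (1), expert 1 works on $x_j$ with stationary probability at least $\lambda\pi_{x_j}-\xi$. The claim and stationarity therefore give
$$\xi\ge(\lambda\pi_{x_j}-\xi)\,\frac{\lambda\min_{i\in I}\pi_{x_i}}{\lambda+2}.$$
Neither $j$ nor $I$ depends on $\epsilon$, so $\xi$ is bounded away from zero. The policy is therefore unstable for all small $\epsilon$. ∎

### 7.7 Proof of Theorem 3

Constants below depend only on the system and its prices. Note that $\lambda\ge\lambda^*/2$.

If $\pi_z\Delta(z)=0$ for all $z$, then $K\equiv0$ and there is nothing to prove. Otherwise fix $z^*$ with $\pi_{z^*}\Delta(z^*)>0$. If $z^*\notin\mathcal Y$, then (12) bounds $\epsilon$ from below, and $K(\kappa\epsilon)=0$ for large $\kappa$. So assume $z^*\in\mathcal Y$.

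Let $\mathcal B$ be the set of states in backpressure mode in which $\ell_s\le1$ for some $s$.

*Step 1: in $\mathcal B$, every queue and the pool have size at most a constant $H$.* Let $M=\max_z\tilde N_z$ and $\ell_s\le1$. Considering a longest queue gives
$$1\ge M-(1-\alpha)\max(M,X).$$
If $X\le M$, as always holds when $\mathcal Y=\mathcal Z$, then $M\le1/\alpha$. If $X>M$, then $M\le1+(1-\alpha)X$. Every weight is at most $M$, so the condition for backpressure mode yields
$$RX\le\mu_s+(\mu-\mu_s)M\le\mu+(1-\alpha)(\mu-\mu_s)X.$$
By (5), this bounds $X$, and hence $M$.

*Step 2: $\mathbb P(\mathcal B)=O(\epsilon)$.* Fix an integer $J>H/\alpha$. Start in $\mathcal B$, and let the next $J$ events be arrivals of prior $z^*$. Afterwards $w_{s,z^*}\ge\alpha J>H$ for every $s$. All other weights are at most $H$, and $RX\le\mu H$. So the system is in backpressure mode, with every expert working on $z^*$. By stationarity and (11),
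$$\mathbb P(\mathcal B)\left(\frac{\lambda\pi_{z^*}}{\lambda+\mu}\right)^{J}\Delta(z^*)\le\epsilon.$$

*Step 3: few arrivals find an empty queue.* A queue $\tilde N_z$ can fall from $1$ to $0$ only in a state of $\mathcal B$, since its weight is at most $1$. The total rate of such jumps is thus at most $\mu\mathbb P(\mathcal B)$. In stationarity this equals the total rate of jumps from $0$ to $1$. Therefore
$$\lambda\sum_{z\in\mathcal Y}\pi_z\,\mathbb P(\tilde N_z=0)\le\mu\,\mathbb P(\mathcal B)=O(\epsilon).$$

Let $Q=\{z\in\mathcal Y:\tilde N_z\ge1\}$. The function $\Delta$ is bounded, so the last display and (12) give
$$\mathbb E\sum_{z\notin Q}\pi_z\Delta(z)\le\kappa\epsilon/2$$
for a suitable $\kappa$. By Markov's inequality, the sum is at most $\kappa\epsilon$ with probability at least $1/2$. On that event, $|N|\ge|Q|\ge K(\kappa\epsilon)$. ∎

### 7.8 Proof of Corollary 2

Here $R=1>3/4$, so (5) holds. By (13), $\Delta\ge1/6$.

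(a) Take $\pi_0=1/4$. For each $k\ge1$, choose a positive even integer $m_k\ge4F(4^k)$. Spread mass $2^{-k-1}$ evenly over $m_k$ unused sites, half on each line. Then $K(x)\ge m_k/2$ whenever $x<2^{-k}/24$.

If $4^{-k}<\epsilon\le4^{1-k}$ and $k$ is large, then $\kappa\epsilon<2^{-k}/24$. Theorem 3 gives
$$\mathbb E|N|\ge\tfrac12K(\kappa\epsilon)\ge m_k/4\ge F(1/\epsilon).$$

(b) Let $\mathcal Y$ attain $K(\epsilon/24)$, so that $1-\pi(\mathcal Y)\le\epsilon/4$. Let $M_i$ be the largest $\tilde N_z$ on line $i$, or $0$ if there is none, and put
$$W=\max(\ell_1+\ell_2,\,X).$$
We claim that $W\ge p(M_1+M_2)$. If both $M_i$ are positive, this follows from $\ell_i\ge pM_i$. Suppose $M_1=0<M_2$. Then either $X>M_2$, or $\ell_1\ge0$, and the claim holds in both cases. The remaining cases are symmetric or trivial.

Since $\lambda=2p(1-\epsilon)$, the drift of $\sum_z\tilde N_z^2+X^2$ is at most
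$$6+\lambda(M_1+M_2)+2\lambda(1-\pi(\mathcal Y))X-2W\le6-\epsilon W.$$
Starting from empty, the time averages of $\mathbb EW$ are thus at most $6/\epsilon$. Finally, $|N|\le(|\mathcal Y|+1)W/p$ and $p=3/4$.

(c) Under Greedy, each owner gives priority to its own line. The number of tasks on a line is therefore dominated by an M/M/1 queue with arrival rate $p(1-\epsilon)$ and service rate $p$. Its mean is at most $1/\epsilon$. ∎
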